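# Asset Prices with Herd Behaviour: A Sharp Threshold for Long-Horizon Price Jumps under a Less Risk-Averse Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how imitation of a leading expert moves asset prices. We place the two exponential-utility agents of Wang and Zhao, with decay rate $\rho=2$ and adapted decisions, in a complete market with a Gaussian terminal dividend. For all risk aversions, herd coefficients, horizons and market weights $\kappa\ge0$ of the expert, there is exactly one equilibrium with bounded Sharpe ratio. When the expert is the less risk-averse agent, we find the long-horizon limit of the rescaled price in closed form. This limit is discontinuous if and only if $2\chi\ge(1+\kappa)(1-\sqrt\chi)$, where $1-\chi$ is the ratio of the expert's risk aversion to the follower's. The critical ratio is $3/4$ for an expert of negligible weight and $(\sqrt5-1)/2$ for equal weights, whatever the herd coefficient. Strictly beyond the threshold, and for an explicit range of initial wealth, the price crashes with probability tending to one as the horizon grows.

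## 1 Introduction

Many investors copy the positions of analysts and fund managers. The main reason for concern about this herd behaviour is its suspected effect on prices: excess volatility, overvaluation and crashes. Such effects have been derived from contagion rules [1, 2] and from informational herding [3]. Here we ask whether they follow from a mere preference for holding the same position as an expert, when all agents optimize and share the same information.

Wang and Zhao [4] modelled this preference by adding an average deviation term to the Merton problem [5]. Working with deterministic decisions, they expressed the following agent's decision as a convex combination of two rational decisions. They later treated mutual influence [6] and regulation [7], the latter motivated by bubbles and crashes. In these works the price is exogenous, so herding cannot move it. Equilibrium prices have been studied under relative consumption and wealth concerns [8, 9] and under benchmarking to an index [10, 11], and the view of a crash as a discontinuity of the price function goes back to [12]. Existence results with endogenous volatility are available for transaction costs with similar risk aversions [13] and for incomplete markets [14]. To our knowledge, none of these works covers a penalty on the distance from another optimizing agent's decision.

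In this paper, we let the market clear in the model of [4]. We assume a complete market, a Gaussian terminal dividend and the decay rate $\rho=2$ used in [6, 7]. Theorem 1 gives existence and uniqueness among bounded Sharpe ratios, with no smallness condition. For an expert who is less risk-averse than the follower, Theorem 2 gives the long-horizon price. It determines exactly when this limit jumps, and exactly when it exceeds the price in an economy made up entirely of experts. Theorem 3 shows that strictly beyond the threshold, for an explicit range of initial wealth, the price falls by $T/\log^2T$ within time $\log^{3/2}T$ with probability tending to one. The whole dividend has standard deviation only $\sqrt T$. For an expert of negligible weight, Theorem 4 gives the exact peak volatility on the stable side.

The equilibrium solves a coupled system whose diffusion coefficient depends on the gradient of the solution and might degenerate. We exclude this by a relative entropy estimate. For long horizons, we show that the equilibrium Sharpe ratio asymptotically solves a deterministic minimization problem, from which the threshold can be read off.

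Section 2 formulates the problem and Section 3 solves it. Section 4 analyzes the impact of herd behaviour on the price. Section 5 gives numerical examples, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 The Market and the Leading Expert

Let $W$ be a Brownian motion on $[0,T]$ under $\mathbb P$, with its augmented filtration. All amounts, including prices, are expressed in time-$T$ money, which removes the interest rate $r$. One share of a risky asset pays $d+W(T)$ at time $T$. It is sold at time $0$ by an issuer who takes no further part.

A *Sharpe ratio* is a bounded progressively measurable process $\lambda$. Put
$$\Lambda(t)=\int_0^t\lambda\,dW+\frac12\int_0^t\lambda^2dt,\qquad \frac{d\mathbb Q}{d\mathbb P}=e^{-\Lambda(T)},\qquad dW^{\mathbb Q}=dW+\lambda\,dt .$$
The price $S$ and its volatility $\sigma$ are given by
$$S(t)=\mathbb E^{\mathbb Q}_t[d+W(T)],\qquad dS=\sigma\,dW^{\mathbb Q}.\tag{1}$$

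There are two price-taking agents: the following agent A1, of weight $1$, and the leading expert A2, of weight $\kappa\ge0$. Their risk aversion coefficients are $\alpha_1,\alpha_2>0$. A *decision* is a progressively measurable risk exposure $u_i$ with $\mathbb E\int_0^Tu_i^2dt<\infty$. It generates the wealth
$$dX_i=u_i\,dW^{\mathbb Q},\qquad X_i(0)=x_i,\tag{2}$$
which is a $\mathbb Q$-martingale. Every such exposure is available. When $\alpha_2\le\alpha_1$ we will find $\sigma>0$, so it is obtained by holding $u_i/\sigma$ shares.

**Problem 1.** A2 maximizes $\mathbb E[-\alpha_2^{-1}e^{-\alpha_2X_2(T)}]$ subject to (2).

By strict concavity, the unique solution has marginal utility proportional to $d\mathbb Q/d\mathbb P$. Thus $X_2(T)=\text{const}+\Lambda(T)/\alpha_2$.

### 2.2 Equilibrium with Herd Behaviour

With constant return volatility, holding the amount $P$ gives an exposure proportional to $e^{r(T-t)}P$. Up to a constant factor, the average deviation of [4] with $\rho=2$ is therefore
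$$D[u_1\Vert u_2]=\frac12\int_0^T(u_1-u_2)^2dt.\tag{3}$$
We keep this form, which does not depend on the securities used to obtain the exposures. Let $\theta>0$ be the herd coefficient.

**Problem 2.** Given $u_2$, A1 maximizes $\mathbb E\big[-\alpha_1^{-1}e^{-\alpha_1X_1(T)}-\theta D[u_1\Vert u_2]\big]$ subject to (2).

**Definition 1.** A Sharpe ratio is an *equilibrium* if Problems 1 and 2 have solutions with $u_1+\kappa u_2=\sigma$.

Define
$$\varepsilon=\frac\kappa{\alpha_2},\qquad \lambda_i=\frac{\alpha_i}{1+\varepsilon\alpha_i},\qquad \varphi(l)=l-\frac{\varepsilon l^2}2-\frac{\lambda_1}2,\tag{4}$$
with $1/\varepsilon=\infty$ if $\kappa=0$. Without herding, the market clears at $\lambda=\lambda_1$. If everyone has the expert's preferences, it clears at $\lambda=\lambda_2$. In both benchmarks $\sigma=1$.

## 3 Solution to the Equilibrium Problem

Given a Sharpe ratio $\lambda$, put $s=1-\varepsilon\lambda$ and define the *state* $V$ by
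$$dV=s\,dW+\tfrac12(\lambda_1-\varepsilon\lambda^2)dt=s\,dW^{\mathbb Q}-\varphi(\lambda)dt,\qquad \mathbb E^{\mathbb Q}V(T)=x_1+\frac{\log\theta}{\alpha_1}.\tag{5}$$
Let
$$U(t)=-\log\mathbb E_te^{-\alpha_1V(T)},\qquad G(t)=\frac12\mathbb E_t^{\mathbb Q}\int_t^T(\lambda-\lambda_2)^2dt'.\tag{6}$$
Denote the $dW$-coefficients of $U$ and $G$ by $z$ and $\gamma$, and put
$$h=\lambda-z,\qquad q=e^{-U}h,\qquad Z=\frac{\alpha_2}{\alpha_2+e^U}.$$

**Lemma 1.** *A Sharpe ratio $\lambda$ is an equilibrium if and only if*
$$\gamma=\lambda-\lambda_2+\lambda_2q,\tag{7}$$
*or equivalently*
$$\lambda=Zz+(1-Z)[\alpha_2s+(1+\kappa)\gamma].\tag{8}$$
*In that case $u_1-u_2=q$ and $X_1(T)=V(T)-\alpha_1^{-1}\log\theta$.*

*Proof.* Let $u_2$ solve Problem 1 and put $u_1=\sigma-\kappa u_2$. Both are admissible because $\lambda$ is bounded. Then $X_1(T)=\text{const}+W(T)-\varepsilon\Lambda(T)$, which equals $V(T)-\alpha_1^{-1}\log\theta$ by (5). Hence $M(t):=\mathbb E_te^{-\alpha_1X_1(T)}$ equals $\theta e^{-U(t)}$, and $dM=-zM\,dW$.

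The first variation of Problem 2 in a direction $w$ is $\mathbb E\int_0^Tw[Mh-\theta(u_1-u_2)]dt$. So $u_1$ is optimal exactly when $u_1-u_2=q$. Bounded directions give necessity, and concavity gives sufficiency. On the other hand,
$$\lambda_2[X_1(T)-X_2(T)]=\text{const}+\lambda_2W(T)-\Lambda(T)=\text{const}+\int_0^T(\lambda_2-\lambda)dW^{\mathbb Q}+\frac12\int_0^T(\lambda-\lambda_2)^2dt .$$
Taking $\mathbb E_t^{\mathbb Q}$ gives $\lambda_2(u_1-u_2)=\lambda_2-\lambda+\gamma$, which proves (7). Multiplying (7) by $1+\kappa$ and rearranging gives (8). ∎

From now on, $\tau$ is the time to maturity, and the subscripts $\tau,v,y$ denote derivatives. When the state is started from $(\tau,v)$, time is counted from that moment.

**Theorem 1.** *For all $\alpha_1,\alpha_2,\theta,T>0$, $\kappa\ge0$ and $x_1,x_2\in\mathbb R$, there is exactly one equilibrium among bounded Sharpe ratios. It has the form $\lambda(T-t,V(t))$, where*
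$$\lambda=\frac{\pi}{1+\varepsilon\pi},\qquad \pi=ZU_v+(1-Z)[\alpha_2+(1+\kappa)G_v],\tag{9}$$
*and $U(\tau,v)$, $G(\tau,v)$ are smooth solutions of*
$$U_\tau=\tfrac12s^2(U_{vv}-U_v^2)+\tfrac12(\lambda_1-\varepsilon\lambda^2)U_v,\qquad U(0,v)=\alpha_1v,\tag{10}$$
$$G_\tau=\tfrac12s^2G_{vv}-\varphi(\lambda)G_v+\tfrac12(\lambda-\lambda_2)^2,\qquad G(0,v)=0.\tag{11}$$
*Moreover, $0<\lambda<1/\varepsilon$ and $z=sU_v>0$. If $\kappa=0$, then $\lambda\le\max(\alpha_1,\alpha_2)$. If $\alpha_2\le\alpha_1$, then $\lambda\le z$ and $\sigma\ge u_1>0$.*

*Proof.* **Step 1: a truncated system.** Fix $K>\max(\alpha_1,\alpha_2)$. In the first formula of (9), replace $\pi$ by its projection onto $[0,K]$.

Take a Hölder function $\lambda$ with values in $[0,K/(1+\varepsilon K)]$. Then (10) and (11) are linear, uniformly parabolic equations with bounded coefficients for $e^{\alpha_1v-U}$ and $G$. The maximum principle gives
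$$|U-\alpha_1v|\le C\tau,\tag{12}$$
with $C$ independent of $K$ and $T$.

We use a standard estimate in one space dimension [15, Chs. III and VI]. Suppose a bounded $w$ solves $w_\tau=aw_{vv}+bw_v+cw+f$ with $a>0$ and constant initial value. Then $w$ and $w_v$ have Hölder norms controlled by $T$ and the suprema of $a,1/a,|b|,|c|,|f|,|w|$ alone. (The reason is that $w_v$ solves an equation in divergence form.)

Consequently, the truncated formula (9) returns a function whose Hölder norm is bounded independently of that of $\lambda$. This defines a self-map of a convex set that is compact for locally uniform convergence. The map is continuous, by the Schauder estimates and uniqueness for the linear equations. The Schauder–Tychonoff theorem gives a fixed point.

At $\tau=0$, $\pi$ lies between $\alpha_1$ and $\alpha_2$. Let $[0,\tau^*]\times\mathbb R$ be the largest strip, with $\tau^*\le T$, on which $0\le\pi\le K$. On this strip, repeated Schauder estimates show that $U-\alpha_1v$ and $G$ have bounded derivatives of all orders. We will show that $\inf\pi>0$ and $\sup\pi\le K_0$ there, with $K_0$ independent of $K$. For $K>K_0$, uniform continuity of $\pi$ then forces $\tau^*=T$.

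**Step 2: signs.** Change variable to $y=\int_0^vdv'/s(\tau,v')$, so that $z=U_y$, $\gamma=G_y$ and (7) holds. The space-time generator of the state under $\mathbb P$ becomes
$$\mathcal L=-\partial_\tau+\beta\partial_y+\tfrac12\partial_y^2$$
for some drift $\beta$. With $B=\beta_y$, we have $(\mathcal Lf)_y=\mathcal Lf_y+Bf_y$. By (5), (7), (10) and (11),
$$\mathcal Lv=\tfrac12(\lambda_1-\varepsilon\lambda^2),\qquad\mathcal LU=\tfrac12z^2,\qquad\mathcal LG=\tfrac12(\lambda^2-\lambda_2^2)+\lambda_2\lambda q .$$
Define $\Gamma$ by $\mathcal L\lambda=\lambda\lambda_y+s\Gamma$. Differentiating the three identities in $y$ gives, in turn,
$$B=\varepsilon\Gamma,\qquad\mathcal Lz=zz_y-Bz,\qquad\mathcal Lq=(\lambda q)_y-Bq-\Gamma/\alpha_2 .$$
The product rule also gives $\mathcal Lq=e^{-U}(\mathcal Lh-zh_y)$. Comparing the two expressions for $\mathcal Lq$ yields
$$\Gamma=Z\lambda(h_y-zh),\qquad \mathcal Lh=\lambda h_y+hz_y+(1-\varepsilon h)\Gamma.\tag{13}$$

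Thus each of $f=z,\lambda,h$ solves an equation $\mathcal Lf=af_y+cf$ with bounded $a$ and $c$. By the maximum principle, $z$ and $\lambda$ are bounded away from zero, so $\inf\pi>0$. Also, $h$ keeps the sign of its initial value $s(1-Z)(\alpha_2-\alpha_1)$.

**Step 3: the upper bound for $\kappa=0$.** Here $s=1$ and $U=\alpha_1v$, so $Z$ is a decreasing function of $v$ alone. Put $g=G_v+\alpha_2-\alpha_1$. Then $h=(1-Z)g$, and (11) gives
$$g_\tau=-\Phi_v,\qquad\Phi:=\tfrac12\alpha_1g+\tfrac12(1-Z^2)g^2-\tfrac12g_v.\tag{14}$$
Since $1-Z^2$ increases in $v$, the maximum principle gives $g\le\alpha_2-\alpha_1$. Hence $\pi=\lambda\le\max(\alpha_1,\alpha_2)$.

**Step 4: the upper bound for $\kappa>0$.** Constants in this step may depend on $T$ but not on $K$. As in the theory of quadratic systems [16], we first find a modulus of continuity.

Start $V$ and $V'$ from $(\tau,v)$ and $(\tau,v')$ with $v<v'$. Their terminal difference $\delta$ is nonnegative by pathwise uniqueness. It equals $v'-v-\varepsilon[\Lambda'(\tau)-\Lambda(\tau)]$. The expectation $\mathbb E^{\mathbb Q}[\Lambda'(\tau)-\Lambda(\tau)]$ is a relative entropy, so $\mathbb E^{\mathbb Q}\delta\le v'-v$. Therefore
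$$1-e^{U(\tau,v)-U(\tau,v')}=\mathbb E^{\mathbb Q}\Big[e^{\Lambda(\tau)+U(\tau,v)-\alpha_1V(\tau)}\big(1-e^{-\alpha_1\delta}\big)\Big]\le C\sqrt{v'-v}.\tag{15}$$
Here we used the Cauchy–Schwarz inequality, (12), $0<\lambda<1/\varepsilon$, and $(1-e^{-x})^2\le x$ for $x\ge0$.

Taking suprema over the strip, put
$$N=1+\sup(z+\lambda),\qquad N_1=\sup(|z_y|+|\lambda_y|),\qquad R=N_1+N^2.$$
Step 2 gives $|B|\le R$ and $|\mathcal Lz|,|\mathcal L\lambda|\le2NR$. For a diffusion $Y$ with unit volatility and $R$-Lipschitz drift, the derivative flow and the Bismut–Elworthy–Li formula [17] give
$$|\partial_y\mathbb Ef(Y(t))|\le e^{Rt}\min\big(\Vert f_y\Vert_\infty,\ \Vert f\Vert_\infty/\sqrt t\big).$$
Apply this to the Duhamel formulas for $z$ and $\lambda$ over a time $\min(\tau,1/R)$. We obtain $N_1\le C(1+N\sqrt R)$, and hence $N_1\le C_1N^2$.

If $N>2+2/\varepsilon$, then $z>N/2$ at some point. Hence $z\ge N/4$ on a $y$-interval of length $1/(4C_1N)$. Across this interval, $U$ increases by at least $1/(16C_1)$, while $v$ increases by at most $1/(4C_1N)$ because $s\le1$. So (15) bounds $N$, and therefore $R$, independently of $K$.

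Finally, $\mathcal Ls=\lambda s_y-Bs$ gives $s\ge e^{-RT}\inf s(0,\cdot)$. Thus $\pi=\lambda/s\le K_0$.

**Step 5: verification.** Let $F(\tau,v)=\mathbb E^{\mathbb Q}V(\tau)$. It solves $F_\tau=\frac12s^2F_{vv}-\varphi(\lambda)F_v$ with $F(0,v)=v$. So $F_v>0$ and $F-v$ is bounded, and exactly one value of $V(0)$ satisfies (5).

By the Feynman–Kac formula, $U(T-t,V(t))$ and $G(T-t,V(t))$ are the processes (6). Since (9) implies (8), we have an equilibrium. If $\alpha_2\le\alpha_1$, then $q\le0$, and
$$\sigma=(1+\kappa)u_1-\kappa q\ge u_1=sF_v>0.$$

**Step 6: uniqueness.** We argue as in the four-step scheme [18]. Mark the processes of another equilibrium by primes, and evaluate the unprimed functions at $(T-t,V'(t))$. The process $\xi=(e^{U-U'}-1,\ G'-G)$ vanishes at $T$, and both $\xi$ and $U-U'$ are bounded. The $dW$-coefficient of $\xi$ is
$$n=\big(e^{U-U'}(s'U_v-z'),\ \gamma'-s'G_v\big).$$
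By (8) and (9),
$$(1+\varepsilon\pi)(\lambda'-\lambda)=Z'(z'-s'U_v)+(1-Z')(1+\kappa)n_2+s'(Z'-Z)[U_v-\alpha_2-(1+\kappa)G_v].$$
Hence $|\lambda'-\lambda|\le C(|\xi|+|n|)$. By Itô's formula, the drift of $\xi$ is $(s'U_vn_1,\ \lambda'n_2)+O(|\lambda'-\lambda|)$. Itô's formula for $|\xi|^2$ and Gronwall's inequality now give $\xi=n=0$. So $\lambda'=\lambda(T-t,V'(t))$, and $V'=V$ by Step 5. ∎

Formula (9) is the equilibrium counterpart of the rational decision decomposition of [4]. The market clears as if A1 had risk aversion $\pi$, which at maturity equals $Z\alpha_1+(1-Z)\alpha_2$. The investment opinion $Z$ is now random. Good news raises $V$ and makes A1 imitate more, while bad news returns A1 to his/her own judgment. By uniqueness, the functions in Theorem 1 do not depend on $T$, $\theta$ or the initial wealths.

## 4 Impact of Herd Behaviour on the Price

Put $\Pi(\tau,v)=\mathbb E^{\mathbb Q}\int_0^\tau\lambda\,dt$. By (1),
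$$S(t)=d+W(t)-\Pi(T-t,V(t)),\qquad\sigma=1-s\Pi_v.\tag{16}$$
So $\Pi$ is the risk discount in the price. In Sections 4.1 and 4.2 we assume $\alpha_2<\alpha_1$ and write $\chi=1-\alpha_2/\alpha_1$. There, $C$ denotes constants depending only on $\alpha_1,\alpha_2,\kappa$.

### 4.1 The Long-Horizon Price and the Threshold

The function $\varphi$ increases on $(-\infty,1/\varepsilon)$ and vanishes at
$$\lambda_*=\frac{\lambda_1}{1+\sqrt{1-\varepsilon\lambda_1}}<\lambda_1.$$
For $l\in[0,\lambda_2]$, define
$$\nu(l)=\frac{\lambda_2-l}{1-\varepsilon l},\qquad H(l)=\tfrac12(l-\lambda_2)^2+\nu(l)\varphi(l),\qquad H_1=\tfrac12(\lambda_1-\lambda_2)^2 .$$
Then $0\le\nu\le\lambda_2<1/\varepsilon$, and for every real $x$,
$$\tfrac12(x-\lambda_2)^2+\nu(l)\varphi(x)=H(l)+\tfrac12[1-\varepsilon\nu(l)](x-l)^2.\tag{17}$$
We have $H'=\nu'\varphi$ and $\nu'<0$. So if $\lambda_*<\lambda_2$, then $H$ decreases strictly on $[\lambda_*,\lambda_2]$ from $\frac12(\lambda_2-\lambda_*)^2$ to $0$. Define
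$$\lambda_b=\begin{cases}\min(\lambda_*,\lambda_2),&\text{if }2\lambda_2\le\lambda_1+\lambda_*,\\ \text{the root of }H=H_1\text{ in }(\lambda_*,\lambda_2),&\text{otherwise.}\end{cases}$$
In both cases $H(\lambda_b)=\min\{H_1,H(\min(\lambda_*,\lambda_2))\}$. For $a>0$, let $l(a)$ be the point of $[\lambda_b,\lambda_2]$ at which $\varphi$ is closest to $a$.

**Theorem 2.** *Let $\alpha_2<\alpha_1$ and $\kappa\ge0$. If $\tau\to\infty$ and $v/\tau\to a\ne0$, then $\Pi(\tau,v)/\tau\to p(a)$, where*
$$p(a)=\begin{cases}\lambda_1,&a<0,\\ \lambda_1-(\lambda_1-\lambda_b)\,a/\varphi(\lambda_b),&0<a<\varphi(\lambda_b),\\ l(a),&a>0,\ a\ge\varphi(\lambda_b).\end{cases}\tag{18}$$

*(i) The limit $p$ has a jump if and only if*
$$2\chi\ge(1+\kappa)(1-\sqrt\chi).\tag{19}$$
*The jump is at $a=0$ and has size $\lambda_1-\lambda_b$.*

*(ii) We have $p<\lambda_2$ on some open interval if and only if $\alpha_2/\alpha_1>1/(2+\kappa)$.*

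The idea is as follows. To leading order, $\lambda$ equals $\lambda_1$ while $V<0$, and subject to this it minimizes $\int(\lambda-\lambda_2)^2dt$. Suppose $\lambda_*<\lambda_2$ and $V$ is just above $0$. The Sharpe ratio can either stay at $\lambda_*$, which stops $V$ from drifting down under $\mathbb Q$, or let $V$ fall and become $\lambda_1$. The price jumps when $\lambda_*$ is at least as close to $\lambda_2$ as $\lambda_1$ is.

The proof uses two lemmas. For a bounded process $\eta$, let $\mathbb P^\eta$ be the measure under which $W+\int\eta\,dt$ is a Brownian motion. Thus $\mathbb Q=\mathbb P^\lambda$.

**Lemma 2.** *There is a constant $C_0$ such that, with $L=C_0\log T$, the following hold for large $T$ and all $\tau\le T$.*

*(a) If $v\le-L$, then $\mathbb E^{\mathbb Q}\int_0^\tau(\lambda-\lambda_1)^2dt\le C/T$.*

*(b) If $v\ge L$, then $U\ge3\log T$. If $|v|\le L$, then $|U|\le C\log T$.*

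*Proof.* Put $\Theta=V-U/\alpha_1$, which vanishes at maturity. For a stopping time $\zeta\le\tau$, Itô's formula gives
$$\Theta(0)=\mathbb E^\eta\Big[\Theta(\zeta)+\int_0^\zeta\Big(\frac{\varepsilon(\lambda-\eta)^2}2+\frac{(z-\eta)^2}{2\alpha_1}-\frac{(\eta-\lambda_1)^2}{2\lambda_1}\Big)dt\Big].\tag{20}$$
Take $\zeta=\tau$. The choice $\eta=\lambda_1$ shows that $\Theta\ge0$. The choice $\eta=\lambda$ gives
$$\Theta(0)+\frac1{2\lambda_1}\mathbb E^{\mathbb Q}\int_0^\tau(\lambda-\lambda_1)^2dt=\frac1{2\alpha_1}\mathbb E^{\mathbb Q}\int_0^\tau h^2dt.\tag{21}$$
By (12), it follows that $\mathbb E^{\mathbb Q}\int_0^\tau h^2dt\le CT$ from every starting point. Also, $G+\frac12\int(\lambda-\lambda_2)^2dt$ is a $\mathbb Q$-martingale bounded by $CT$. So (7) gives $\mathbb E^{\mathbb Q}\int_0^\tau q^2dt\le CT^2$.

Suppose the starting point has $U\le-6\log T$. Let $\zeta$ be the first time $U=-3\log T$, capped at $\tau$. Since $h=e^Uq$,
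$$\mathbb E^{\mathbb Q}\int_0^\zeta h^2dt\le CT^{-4}.$$
The left side is twice the relative entropy of $\mathbb Q$ with respect to $\mathbb P^z$ up to time $\zeta$. Under $\mathbb P^z$, the process $e^U$ is a martingale, so $\mathbb P^z(\zeta<\tau)\le T^{-3}$. Pinsker's inequality gives $\mathbb Q(\zeta<\tau)\le CT^{-2}$. By the Markov property at $\zeta$, both sides of (21) are at most $C/T$. Since $U\le\alpha_1v$, this proves (a) if $\alpha_1C_0\ge6$.

Now suppose $U>-6\log T$. Use (20) with $\eta=z$, stopped when $U=-6\log T$ or at maturity. We have $h^2\le z^2$, and $U$ has drift $-z^2/2$ under $\mathbb P^z$. Together with the previous case, this shows that everywhere
$$0\le v-U/\alpha_1\le\varepsilon(U+6\log T)^++C/T .$$
This proves (b) if $C_0>3/\alpha_1+9\varepsilon$. ∎

**Lemma 3.** *For large $T$, $\tau\le T$, $v\ge L$ and $l\in[0,\lambda_2]$,*
$$G(\tau,v)\le\tfrac12\tau(l-\lambda_2)^2+\nu(\lambda_b)\,[\tau\varphi(l)-v]^++C\sqrt T .$$

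*Proof.* We have $G_v=(\lambda-\lambda_2+\lambda_2q)/s$ and $0<\lambda\le z$. Since also $\varepsilon\lambda_2<1$,
$$-\lambda_2(1+e^{-U}U_v)\le G_v\le U_v.\tag{22}$$
Work under $\mathbb P^l$ and put $J(t)=\frac12\int_0^t(\lambda-l)^2dt'$. Then
$$V(t)=v-\varphi(l)t-\varepsilon J(t)+m(t),\tag{23}$$
where $m$ is a martingale with $\mathbb E^l\sup|m|\le2\sqrt T$. By (7), the drift of $G$ is
$$\tfrac12(\lambda-l)^2-\tfrac12(l-\lambda_2)^2+\lambda_2q(\lambda-l).$$
Let $\zeta$ be the first time $V=L$, capped at $\tau$. Before $\zeta$ we have $|q|\le T^{-3}z$, and (20) gives $\mathbb E^l\int_0^\tau z^2dt\le CT$. Hence
$$G(\tau,v)=\mathbb E^l\big[G(\zeta)+\tfrac12\zeta(l-\lambda_2)^2-J(\zeta)\big]+O(1).\tag{24}$$

We first show that
$$G(\tau,L)\le H(\lambda_b)\tau+C\sqrt T\qquad(\tau\le T).\tag{25}$$
Lemma 2(a) gives $G(\tau,-L)=H_1\tau+O(1)$. By (22) and Lemma 2(b), $G(\tau,L)\le H_1\tau+C\log T$.

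Next take $l=\min(\lambda_*,\lambda_2)$, so that $\varphi(l)\le0$ and $H(l)=\frac12(l-\lambda_2)^2$. Let $E$ be the supremum of $G(\tau,v)-H(l)\tau$ over $\tau\le T$ and $v\ge L$. It is finite. Fix $k\in(\lambda_2,1/\varepsilon)$, and let $\delta>0$.

If $v\ge L+\delta$ and $V(\zeta)=L$, then (23) gives $J(\zeta)\ge k\varepsilon J(\zeta)\ge k(\delta-\sup|m|)$. If $V(\zeta)>L$, then $\zeta=\tau$ and $G(\zeta)=0$. So (24) gives
$$G(\tau,v)-H(l)\tau\le(E-k\delta)^++C\sqrt T\qquad(v\ge L+\delta).$$
The lower bound in (22) extends this to $v\ge L$ at a cost $\lambda_2\delta+O(1)$. Thus
$$E\le(E-k\delta)^++\lambda_2\delta+C\sqrt T .$$
Choose $\delta=2C\sqrt T/(k-\lambda_2)$. Then $E>k\delta$ is impossible, so $E=O(\sqrt T)$. The two bounds on $G(\tau,L)$ together prove (25).

Now let $l\in[0,\lambda_2]$ be arbitrary and write $\nu_b=\nu(\lambda_b)$. In (24), use $J\ge\nu_b\varepsilon J$, then (23) and (25). By (17), $H(\lambda_b)\le\frac12(l-\lambda_2)^2+\nu_b\varphi(l)$. We obtain
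$$G(\tau,v)\le\tau\big[\tfrac12(l-\lambda_2)^2+\nu_b\varphi(l)\big]+\nu_b[\mathbb E^lV(\zeta)-v]+C\sqrt T .$$
Finally, (23) gives $V(\zeta)\le L+[v-\tau\varphi(l)]^++\sup|m|$, and the lemma follows. ∎

*Proof of Theorem 2.* The case $a<0$ follows from Lemma 2(a).

Let $\tau\le T$, $v\ge L$ and $l\in[\lambda_b,\lambda_2]$, and write $\nu=\nu(l)$. Let $\zeta$ be the first time $V=-L$, capped at $\tau$. By Lemma 2(a),
$$G=\mathbb E^{\mathbb Q}\Big[\tfrac12\int_0^\zeta(\lambda-\lambda_2)^2dt+H_1(\tau-\zeta)\Big]+O(1),\qquad\Pi=\mathbb E^{\mathbb Q}\Big[\int_0^\zeta\lambda\,dt+\lambda_1(\tau-\zeta)\Big]+O(1).\tag{26}$$
By (5), $v=\mathbb E^{\mathbb Q}[V(\zeta)+\int_0^\zeta\varphi(\lambda)dt]$. Combining these with (17) gives
$$G+\nu v-H(l)\tau=\mathbb E^{\mathbb Q}\Big[(H_1-H(l))(\tau-\zeta)+\frac{1-\varepsilon\nu}2\int_0^\zeta(\lambda-l)^2dt+\nu(V(\zeta)+L)\Big]+O(\log T).\tag{27}$$
The three terms in the expectation are nonnegative. By Lemma 3, the left side is at most
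$$\nu(\lambda_b)[\tau\varphi(l)-v]^+-\nu(l)[\tau\varphi(l)-v]+C\sqrt T.\tag{28}$$

Take $T=\tau$, $v/\tau\to a>0$ and $l=l(a)$. There are three possibilities:

- $\varphi(l)=a$;
- $\varphi(l)>a$ and $l=\lambda_b$;
- $\varphi(l)<a$ and $\nu(l)=0$.

In each of them (28) is $o(\tau)$. So each of the three terms in (27) has expectation $o(\tau)$, and (26) gives
$$\Pi=l\,\mathbb E^{\mathbb Q}\zeta+\lambda_1(\tau-\mathbb E^{\mathbb Q}\zeta)+o(\tau).$$

If $H(l)<H_1$, then $a\ge\varphi(\lambda_b)$, and the first term gives $\mathbb E^{\mathbb Q}\zeta/\tau\to1$. If $H(l)=H_1$, then $l=\lambda_b$, $\nu>0$ and $a\le\varphi(\lambda_b)$. The third term then gives $\mathbb E^{\mathbb Q}V(\zeta)=o(\tau)$, so $\mathbb E^{\mathbb Q}\zeta/\tau\to a/\varphi(\lambda_b)$. This proves (18).

By (18), $p$ jumps exactly when $\varphi(\lambda_b)\le0$, that is, when $\varphi(2\lambda_2-\lambda_1)\le0$. It falls below $\lambda_2$ exactly when $\varphi(\lambda_2)>0$. Put $j=\chi/(1+\kappa)$. Then $\lambda_2=(1-j)\lambda_1$ and $\varepsilon\lambda_1=(1-j/\chi)/(1-j)$, so
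$$\varphi(2\lambda_2-\lambda_1)=\frac{\lambda_1j\,[(1-2j)^2-\chi]}{2\chi(1-j)},\qquad\varphi(\lambda_2)=\frac{\lambda_1j\,(1-\chi-j)}{2\chi}.$$
Since $2j-1<\sqrt\chi$, the first expression is nonpositive exactly when $1-2j\le\sqrt\chi$. This is (19). The second is positive exactly when $1-\chi>1/(2+\kappa)$. ∎

In case (ii), there are states in which the price exceeds both benchmark prices by an amount proportional to the horizon. Thus herding does not simply interpolate between the two agents' valuations. The herd coefficient appears in neither condition. It only shifts the initial state through (5).

### 4.2 Excess Volatility and Crashes

For finite $T$, the price is continuous. The next theorem shows what the limiting jump means for its paths.

**Theorem 3.** *Let $\alpha_2<\alpha_1$, and suppose (19) holds strictly.*

*(i) For large $T$, $\sup_v\sigma(T,v)\ge T/(C\log T)$.*

*(ii) Fix $\theta$, and suppose $x_1/T$ converges to a point of $(-\varphi(\lambda_1),-\varphi(\lambda_b))$ as $T\to\infty$. Then*
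$$\mathbb P\Big(S(t)-S(t')\ge\frac T{\log^2T}\ \text{ for some }t<t'\le\log^{3/2}T\Big)\to1 .$$

*If $\alpha_2/\alpha_1<1/(2+\kappa)$, these hypotheses hold for every fixed $x_1$ and $\theta>0$.*

*Proof.* Strict inequality in (19) means that $H(\lambda_b)<H_1$. Moreover, $\varphi(\lambda_b)\le0$ and $\nu(\lambda_b)\varphi(\lambda_b)=0$. Use (27) and (28) with $v=L$ and $l=\lambda_b$. Since $\lambda$ is bounded, they give $\mathbb E^{\mathbb Q}\int_0^\tau(\lambda-\lambda_b)^2dt\le C\sqrt T$.

Recall that $F=v-\mathbb E^{\mathbb Q}\int_0^\tau\varphi(\lambda)dt$. With Lemma 2(a), we obtain, uniformly in $\tau\le T$ and up to errors $O(T^{3/4})$,
$$\Pi(\tau,-L)=\lambda_1\tau,\quad\Pi(\tau,L)=\lambda_b\tau,\quad F(\tau,-L)=-\varphi(\lambda_1)\tau,\quad F(\tau,L)=-\varphi(\lambda_b)\tau.\tag{29}$$
Also, $\lambda\le z$ gives $1/s\le1+\varepsilon U_v$. By Lemma 2(b),
$$\int_{-L}^L\frac{dv}s\le C\log T.\tag{30}$$

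(i) At $\tau=T$, (16) and (29) give $\int_{-L}^L(\sigma-1)\,dv/s=(\lambda_1-\lambda_b)T+o(T)$. Now use (30).

(ii) We have $F(T,V(0))=x_1+O(1)$. By (29), $|V(0)|<L$ for large $T$, and $F(T,V(0))$ differs from both $F(T,\pm L)$ by at least $3cT$ for some $c>0$. The inequality $\sigma\ge u_1$ reads $-\Pi_v\ge F_v-1/s$. By (30), $\Pi(T,V(0))$ differs from both $\Pi(T,\pm L)$ by at least $2cT$.

Under $\mathbb P$, the process $V+\varepsilon U$ has drift $\frac12[\lambda_1+\varepsilon(z^2-\lambda^2)]\ge\lambda_1/2$. It is $O(\log T)$ while $|V|\le L$. So the exit time of $V$ from $(-L,L)$, capped at $T$, has mean $O(\log T)$. Put $t_0=\log^{3/2}T$. By Markov's inequality, (16) and (29),
$$\mathbb P\Big(\sup_{t\le t_0}|S(t)-S(0)|\ge cT\Big)\to1.\tag{31}$$

It remains to show that such a move includes a large fall. Let $\delta=T/\log^2T$ and $A(t)=\max_{[0,t]}S-S(t)$. Let $\zeta$ be the first time $A=\delta$, capped at $t_0$. Itô's formula gives
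$$d(A^2)=\sigma^2dt-2A\sigma(dW+\lambda\,dt).$$
So $I=\mathbb E\int_0^\zeta\sigma^2dt$, which is finite, satisfies $I\le\delta^2+C\delta\sqrt{t_0I}$. Hence $I\le C\delta^2t_0$, and
$$\mathbb E\sup_{t\le\zeta}|S(t)-S(0)|\le C\sqrt{t_0I}\le C\delta t_0=o(T).$$
Together with (31), this gives $\mathbb P(\zeta<t_0)\to1$.

For the last assertion, $\alpha_2/\alpha_1<1/(2+\kappa)$ means $\lambda_2<\lambda_*$. Then (19) is strict and $\varphi(\lambda_b)<0<\varphi(\lambda_1)$. ∎

### 4.3 An Expert of Negligible Weight

An analyst may have many followers and little capital. In this case the threshold also separates bounded from unbounded volatility.

**Theorem 4.** *Let $\kappa=0$. If $\alpha_2>\alpha_1$, then $0<\sigma\le1$ everywhere. If $\alpha_2<\alpha_1$, then*
$$\sup_{\tau\ge0,\ v\in\mathbb R}\sigma(\tau,v)=\begin{cases}(4\alpha_2/\alpha_1-3)^{-1/2},&\alpha_2/\alpha_1>3/4,\\ \infty,&\alpha_2/\alpha_1\le3/4.\end{cases}$$

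*Proof.* Put $b=\alpha_1/2$ and $\Delta=\alpha_2-\alpha_1$. Here $\sigma=F_v>0$ and $\varphi(\lambda)=b+h$. The flux in (14) solves
$$\Phi_\tau=\tfrac12\Phi_{vv}-[b+(1-Z^2)g]\Phi_v.$$
Its initial value is increasing in $v$ and at least $b\Delta$. By the maximum principle, both properties persist. Hence $\lambda_\tau=h_\tau\le0$. Also, $G(\tau,\cdot)$ is bounded and $G_v=g-\Delta\le0$, so
$$\limsup_{v\to\infty}g(\tau,v)=\Delta.\tag{32}$$

*The case $\alpha_2>\alpha_1$.* Here $0\le h<\Delta$, and (13) gives
$$\tfrac12h_{vv}+[b-(1+Z)\lambda]h_v=h_\tau-\alpha_1Z\lambda h\le0 .$$
If $h_v<0$ at some point, then $h_v<0$ for all larger $v$. This contradicts (32), because $h=(1-Z)g$ and $Z\to0$ as $v\to\infty$. So $\lambda$ is nondecreasing in $v$. By pathwise comparison, so is $\Pi$, and $\sigma\le1$.

*The case $3/4<\alpha_2/\alpha_1<1$.* Put $w=\sqrt{b^2+2b\Delta}$, so that $0<w<b+\Delta$. From $\Phi\ge b\Delta$ we get $g_v\le(g+b)^2-w^2$. If $g<w-b$ at some point, then $g\le w-b<\Delta$ for all larger $v$, contrary to (32). Therefore $\varphi(\lambda)\ge b+g\ge w$.

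The function $\Psi=-F_\tau=\varphi(\lambda)\sigma-\frac12\sigma_v$ satisfies
$$\Psi_\tau=\tfrac12\Psi_{vv}-\varphi(\lambda)\Psi_v+\lambda_\tau\sigma,\qquad\Psi(0,\cdot)\le b .$$
So $\Psi\le b$, which gives $\sigma_v\ge2(w\sigma-b)$. Since $\sigma(\tau,\cdot)$ is bounded, this forces
$$\sigma\le b/w=(4\alpha_2/\alpha_1-3)^{-1/2}.$$
Solving $H(\lambda_b)=H_1$ gives $\varphi(\lambda_b)=w$. Then $1-p'=b/w$ on $(0,w)$. By Theorem 2 and the mean value theorem, the bound is sharp.

*The case $\alpha_2/\alpha_1\le3/4$.* A bounded $\sigma$ would make $p$ Lipschitz, contrary to Theorem 2(i). ∎

## 5 Numerical Examples

The values below are evaluations of the closed-form expressions above. With $k=1+\kappa$, condition (19) reads
$$\frac{\alpha_2}{\alpha_1}\le1-\frac{\big(\sqrt{k^2+8k}-k\big)^2}{16}.$$

| Expert's weight $\kappa$ | 0 | 0.25 | 1 | 4 | 9 |
|---|---|---|---|---|---|
| The limit price jumps for $\alpha_2/\alpha_1$ up to | 0.750 | 0.711 | 0.618 | 0.414 | 0.271 |
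| It exceeds both benchmarks in some states for $\alpha_2/\alpha_1$ strictly between 1 and | 0.500 | 0.444 | 0.333 | 0.167 | 0.091 |

A larger expert makes the market more stable, but a jump remains possible at every weight.

As an example, take the risk aversions of [4] with the roles exchanged, $\alpha_1=0.4$ and $\alpha_2=0.2$, and let $\kappa=1$. Then $\lambda_1\approx0.133$, $\lambda_2=0.1$ and $\lambda_b=\lambda_*\approx0.085$. Across a range of states of width $O(\log\tau)$, the price changes by about $0.049\tau$. This exceeds the entire gap of $0.033\tau$ between the two benchmark prices.

## 6 Conclusion

We determined the equilibrium price in the dual-agent herding model with exponential utilities, decay rate $\rho=2$, a complete market and a Gaussian dividend. An equilibrium with bounded Sharpe ratio always exists and is unique. When the expert is the less risk-averse agent, condition (19) decides whether the long-horizon price jumps. Because this condition does not involve the herd coefficient, a policy that weakens herding without removing it changes where the jump lies in terms of wealth, but not its limiting size.

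Two questions remain open for $\kappa>0$. When (19) fails, we have proved that the limit price is continuous, but not that volatility is bounded uniformly in the horizon. For a more risk-averse expert, we have not determined the long-horizon price.

## References

[1] T. Lux, Herd behaviour, bubbles and crashes, *Economic Journal* 105 (1995).

[2] R. Cont and J.-P. Bouchaud, Herd behavior and aggregate fluctuations in financial markets, *Macroeconomic Dynamics* 4 (2000).

[3] C. Avery and P. Zemsky, Multidimensional uncertainty and herd behavior in financial markets, *American Economic Review* 88 (1998).

[4] H. Wang and H. V. Zhao, Optimal investment with herd behaviour using rational decision decomposition, *43rd Chinese Control Conference* (2024); arXiv:2401.07183.

[5] R. C. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, *Review of Economics and Statistics* 51 (1969).

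[6] H. Wang and H. V. Zhao, Optimal investment under mutual strategy influence among agents, arXiv:2501.14259 (2025).

[7] H. Wang and H. V. Zhao, Mechanism design for investment regulation under herding, arXiv:2604.11100 (2026).

[8] J. Galí, Keeping up with the Joneses: consumption externalities, portfolio choice, and asset prices, *Journal of Money, Credit and Banking* 26 (1994).

[9] P. DeMarzo, R. Kaniel and I. Kremer, Relative wealth concerns and financial bubbles, *Review of Financial Studies* 21 (2008).

[10] S. Basak and A. Pavlova, Asset prices and institutional investors, *American Economic Review* 103 (2013).

[11] A. Buffa, D. Vayanos and P. Woolley, Asset management contracts and equilibrium prices, *Journal of Political Economy* 130 (2022).

[12] G. Gennotte and H. Leland, Market liquidity, hedging, and crashes, *American Economic Review* 80 (1990).

[13] M. Herdegen, J. Muhle-Karbe and D. Possamaï, Equilibrium asset pricing with transaction costs, *Finance and Stochastics* 25 (2021).

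[14] L. Escauriaza, D. C. Schwarz and H. Xing, Radner equilibrium and systems of quadratic BSDEs with discontinuous generators, *Annals of Applied Probability* 32 (2022).

[15] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society (1968).

[16] H. Xing and G. Žitković, A class of globally solvable Markovian quadratic BSDE systems and applications, *Annals of Probability* 46 (2018).

[17] K. D. Elworthy and X.-M. Li, Formulae for the derivatives of heat semigroups, *Journal of Functional Analysis* 125 (1994).

[18] J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, *Probability Theory and Related Fields* 98 (1994).
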